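# Compressed Distributed Stochastic Nonconvex Optimization Beyond the $1/\sqrt{nT}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers $n$ agents that minimize a smooth nonconvex cost on $\mathbb R^d$ using stochastic gradients and messages compressed with both relative and absolute errors. Xie et al. proved that $T$ rounds reduce the expected squared gradient norm to $\mathcal O(1/\sqrt{nT})$. We show that this rate can be beaten in every fixed dimension. Under the same assumptions, our algorithm has the rate $o(1/\sqrt{nT})$. If the minimum is attained, its rate is $\tilde{\mathcal O}((nT)^{-1/2-1/(d+2)})$. If the initial sublevel set is bounded, its rate is $\tilde{\mathcal O}((nT)^{-1/2-2/(d+6)})$. We then prove lower bounds for all randomized algorithms, even with unlimited communication. They show that the first exponent is optimal up to a term exponentially small in $d$, and the second up to $\mathcal O(d^{-3/2})$.

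*Index Terms*—Compressed communication, distributed nonconvex optimization, linear speedup, lower bounds, stochastic gradient.

## I. Introduction

Stochastic gradient descent (SGD) reduces the expected squared gradient norm of a smooth nonconvex cost to $\mathcal O(1/\sqrt T)$ in $T$ steps [2]. Lian et al. [3] showed that a network of $n$ agents reaches $\mathcal O(1/\sqrt{nT})$, a property called linear speedup.

Much subsequent work retains this rate under limited bandwidth. Koloskova et al. [4] obtained it for contractive compressors and bounded gradients. Islamov et al. [5] removed the gradient bound, and Alghunaim and Yuan [6] shortened the transient phase. Xie et al. [1] allowed compressors with both relative and absolute errors. Their main theorem gives the rate $\mathcal O(1/\sqrt{nT})+\mathcal O(n/T)$ and the consensus error $\mathcal O(n/T)$.

These results share the same leading term, which is regarded as optimal because of the lower bound of Arjevani et al. [7] and its distributed versions [8], [9]. However, the dimension of those hard instances grows with $T$. They do not determine the rate for a given model in $\mathbb R^d$. With exact function values and gradients, fixed dimension is known to help [10]–[12].

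We propose a Compressed Search-and-Descend (CSD) algorithm, which exploits fixed dimension using only noisy gradients and compressed messages. Our contributions are the following.

1. Under the assumptions of [1, Theorem 1], CSD has the rate $o(1/\sqrt{nT})$. If the minimum is attained, the exponent rises from $\frac12$ to $\frac12+\frac1{d+2}$ (Theorem 1). We know of no earlier bound that beats the exponent $\frac12$ in every dimension with this oracle, even for one agent without compression.
2. If the initial sublevel set is bounded, the exponent rises to $\frac12+\frac2{d+6}$ (Theorem 2). The method finds the bottom of one basin of the cost without locating the global minimum.
3. For large $d$, the optimal exponents in these two cases are $\frac12+\frac1{d+2}+\mathcal O(e^{-cd})$ and $\frac12+\frac2d+\mathcal O(d^{-3/2})$. With no bound on the location of a minimizer, the optimal exponent is $\frac12+\mathcal O(e^{-cd})$ (Theorem 3).

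Section II formulates the problem. Section III presents CSD and its rates, Section IV gives the lower bounds, and Section V concludes. All proofs are in the appendices.

*Notations*: $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\tilde{\mathcal O}$ hides powers of $\ln(nT)$. Positive constants $c,C$ may change from line to line. The estimate of agent $i$ after $T$ rounds is $x_{i,T}$. We write $\bar x_T=\frac1n\sum_ix_{i,T}$, $e_T=\mathbb E\|\nabla f(\bar x_T)\|^2$, $N=nT$ and $\lambda=\lceil\ln N\rceil$.

## II. Preliminaries and Problem Formulation

### A. Distributed Stochastic Optimization

The agents are the vertices of an undirected graph. They start at the origin and address
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].$$
We take $d\ge2$; for $d=1$, add a coordinate with a quadratic cost. In one round, each agent evaluates at most one stochastic gradient, with a fresh sample, and broadcasts at most one compressed vector to its neighbors. This is the cost of one iteration in [1].

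**Assumption 1.** The graph is connected, and every $\nabla f_i$ is $L_f$-Lipschitz.

**Assumption 2.** All samples are independent. For every $i$ and $x$, $\mathbb E\nabla F_i(x,\xi_i)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3.** $f^*=\inf f>-\infty$.

**Definition 1.** Fix $d$ and positive numbers $L_f,\sigma,\Delta,R$.

- $\mathcal P_0$ consists of the problems satisfying Assumptions 1–3 with $f(0)-f^*\le\Delta$ and $\max_i\|\nabla f_i(0)\|\le\Delta$.
- $\mathcal P_1$ consists of those in $\mathcal P_0$ that have a global minimizer of norm at most $R$.
- $\mathcal P_2$ consists of those in $\mathcal P_0$ for which $f(x)\le f(0)$ implies $\|x\|\le R$.

**Remark 1.** Every problem covered by [1, Theorem 1] lies in $\mathcal P_0$ for some $\Delta$. That paper calls $f^*$ the minimum value, although its proof does not use attainment, so we treat both readings. Every coercive cost lies in $\mathcal P_2\subseteq\mathcal P_1$ for some $R$.

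### B. Compression Method

We use the compressor class of [1], which originates in [13].

**Assumption 4.** There are $\varphi\in(0,1]$, $r>0$ and $\sigma_{\mathcal C}\ge0$ such that
$$\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2+\sigma_{\mathcal C}\qquad\text{for all }x\in\mathbb R^d.$$
Each use of $\mathcal C$ has fresh randomness.

## III. Compressed Search-and-Descend Algorithm

### A. Algorithm Description

Fix a rooted spanning tree of depth at most $D$, where $1\le D\le n$. A breadth-first tree has depth at most the graph diameter. Put
$$\ell=\lceil12\lambda/\varphi\rceil,\qquad B=D\ell,\qquad K=\lfloor T/(18B)\rfloor .$$

*1) Network oracle.* To send a vector $v$, an agent broadcasts the $\ell$ compressor outputs in
$$\hat v_0=0,\qquad \hat v_{l+1}=\hat v_l+\frac\mu r\,\mathcal C\Big(\frac{v-\hat v_l}{\mu}\Big),\qquad\mu=N^{-6}\sqrt\varphi, \tag{1}$$
and its neighbors form $\hat v_\ell$. This combines the repeated compression of [9] with the scaling used in [1].

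A *call* $\mathsf G(x)$ has three stages of $B$ rounds each.

- The root sends $x$ down the tree.
- Every agent averages $B$ stochastic gradients at its copy of $x$.
- From the leaves upward, every agent sends its parent the sum of its own average and the vectors received from its children.

The root divides its sum by $n$ to obtain $\mathsf G(x)$. All further decisions are made by the root.

*2) Robust estimates.* The *robust version* of an estimate repeats it $48\lambda$ times. Among the balls centered at one result and containing more than half of the results, it returns the center of a smallest one. This device is from [14].

*3) Cost values.* Search 1 uses $\beta=\frac1{d+2}$ and Search 2 uses $\beta=\frac2{d+6}$. Let $h\in[\lambda^2N^{-\beta},2\lambda^2N^{-\beta})$ and $\rho\in[\lambda,2\lambda)$ be powers of two, and put
$$\tau=\lambda^2h^2,\qquad\varepsilon^2=\lambda^3h/\sqrt N. \tag{2}$$
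Divide $\mathcal Q=[-\rho,\rho]^d$ into closed cubes of side $h$, called *cells*.

For a cell vertex $p$ and a scale $a\in\{h,2h,4h,\dots,\rho\}$, let $p_a=a\lfloor p/a\rfloor$ coordinatewise, and let $p_{2\rho}=0$. The increment $f(p_a)-f(p_{2a})$ is estimated by the robust version of
$$\frac1b\sum_{l=1}^b\Big\langle\mathsf G\Big(p_{2a}+\frac lb(p_a-p_{2a})\Big),\,p_a-p_{2a}\Big\rangle,\qquad b=\Big\lceil\frac{a^2}{h^4nB}\Big\rceil. \tag{3}$$
Each increment is estimated when first needed and then stored. Their sum over the scales, $\hat f(p)$, estimates $f(p)-f(0)$. To *evaluate* a cell $Z$ is to find its vertex $z(Z)$ with the least $\hat f$, and to set $\hat f(Z)=\hat f(z(Z))$.

*4) Local routines.* $\mathrm{Descend}(z)$ repeats the following step at most $\lceil14L_f\tau/\varepsilon^2\rceil$ times. It computes the robust version $g$ of the average of $\lceil\lambda/(\varepsilon^2nB)\rceil$ calls at $z$. If $\|g\|\le2\varepsilon$, it *certifies* $z$ and the search ends. Otherwise it replaces $z$ by $z-\varepsilon g/(L_f\|g\|)$.

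$\mathrm{SGD}(z,K',\gamma)$ runs $x_{k+1}=x_k-\eta\mathsf G(x_k)$ from $x_0=z$, with $\eta=\min\{1/(4L_f),\gamma\sqrt{nB/K'}\}$. It returns a uniformly random one of $x_0,\dots,x_{K'-1}$.

**Algorithm 1 (CSD).** A search is skipped if its $\varepsilon^2$ exceeds $N^{-1/2}$. It is abandoned if it needs more than $K$ calls or if one of its steps is undefined.

1. *Search 1.* Evaluate all cells. Let $z^\circ$ be the vertex with the least $\hat f$, and run $\mathrm{Descend}(z^\circ)$. If the evaluation is skipped or abandoned, set $z^\circ=0$.
2. *Search 2.*
   - (a) Evaluate a cell containing $0$ and $M=\lceil\lambda(2\rho/h)^{d/2}\rceil$ independent uniformly random cells. Let $Z_0$ be the one with the least $\hat f$.
   - (b) Run $\mathrm{Descend}(z(Z_0))$, and let $z_1$ be its endpoint.
   - (c) Call a cell $Z$ *low* if $\hat f(Z)\le\hat f(Z_0)-3\tau$. By breadth-first search from a cell containing $z_1$, find the set $\mathcal S$ of low cells joined to it by chains of touching low cells.
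   - (d) Let $Z_1\in\mathcal S$ have the least $\hat f$, and run $\mathrm{Descend}(z(Z_1))$.
3. *Safeguard.* Compute $y_0=\mathrm{SGD}(0,K,1)$ and $y_j=\mathrm{SGD}(z^\circ,\lfloor K/(2j^2)\rfloor,2^{-j})$ for $1\le j\le\lambda$. Average $\lfloor K/(\lambda+1)\rfloor$ calls at each of these points. Let $y$ be the point whose average has the least norm.
4. *Output.* Let $x_{\rm out}$ be the point certified by Search 2 if there is one, otherwise the point certified by Search 1 if there is one, and otherwise $y$. Send it down the tree. The copy of agent $i$ is $x_{i,T}$.

The algorithm uses at most $6K$ calls, hence at most $T$ rounds. It does not use $\sigma,\Delta,R$ or $\sigma_{\mathcal C}$.

### B. Convergence Analysis of CSD

In Theorems 1 and 2, $nT$ is assumed to exceed a threshold. This threshold and the $\mathcal O$-constants depend only on $d,L_f,\sigma,\Delta,R,\sigma_{\mathcal C}$. In particular, they do not depend on $n$, the graph or $\varphi$.

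**Theorem 1.** *Let Assumptions 1–4 hold, and let $T\ge468D\lambda^3/\varphi$.*

*(i) CSD satisfies*
$$\mathbb E\Big[\frac1n\sum_{i=1}^n\|x_{i,T}-\bar x_T\|^2\Big]\le\frac1{(nT)^2},\qquad e_T=\mathcal O\Big(\frac1{\sqrt{nT}}\Big)+\mathcal O\Big(\frac{D\ln(nT)}{\varphi T}\Big), \tag{4}$$
*with threshold and constants independent of $d$ and $R$. For every fixed problem, graph and compressor, $e_T=o(1/\sqrt{nT})$ as $T\to\infty$.*

*(ii) If the problem lies in $\mathcal P_1$ and $nT\ge(nD/\varphi)^{d+2}$, then*
$$e_T=\mathcal O\bigg(\frac{\ln^5(nT)}{(nT)^{\frac12+\frac1{d+2}}}\bigg). \tag{5}$$

*Proof.* See Appendix C. ∎

For large $d$, a bounded sublevel set nearly doubles the gain in the exponent.

**Theorem 2.** *In the setting of Theorem 1, let the problem lie in $\mathcal P_2$ and let $nT\ge(nD/\varphi)^{d+2}$. Then*
$$e_T=\mathcal O\bigg(\frac{\ln^5(nT)}{(nT)^{\frac12+\frac2{d+6}}}\bigg). \tag{6}$$

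*Proof.* See Appendix D. ∎

**Remark 2.** The rates depend on $n$ and $T$ only through $nT$, so linear speedup is preserved. As $\epsilon\to0$, the bounds in [1], [3]–[6] need $\mathcal O(\epsilon^{-4}/n)$ rounds to reach gradient norm $\epsilon$. The bounds (5) and (6) need
$$\tilde{\mathcal O}\big(\epsilon^{-4+8/(d+4)}/n\big)\qquad\text{and}\qquad\tilde{\mathcal O}\big(\epsilon^{-4+16/(d+10)}/n\big).$$
The measure in [1] is an average over time. To obtain it, run CSD with doubling horizons and let each agent hold its latest output. Since the exponents are below one, the time average has the same asymptotic rates.

**Remark 3.** The gain is asymptotic in $T$ and appears only when $nT$ is at least exponential in $d$. Some dependence on $d$ is unavoidable by [7]. For shorter horizons, (4) applies. Unlike the method of [1], CSD uses a root that stores a table of estimates. We make no privacy claim.

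### C. Proof Sketch

If the cost can fall by only $\mathcal O(h^2)$ along a descending path, then $N$ samples give squared gradient norm $\tilde{\mathcal O}(h/\sqrt N)$. Both searches look for the start of such a path. Because the long segments in (3) are shared, $P$ cells can be evaluated to accuracy $\tilde{\mathcal O}(h^2)$ with $\tilde{\mathcal O}(P^{1-2/d}h^{-4})$ samples.

Search 1 has $P\approx h^{-d}$, which gives $h\approx N^{-1/(d+2)}$. In Search 2, only about $h^{-d/2}$ cells lie below the best of $h^{-d/2}$ random cells. The first descent either finishes or enters a basin made of such cells. That basin is small enough to list, and the second descent cannot leave it. Thus $P\approx h^{-d/2}$ and $h\approx N^{-2/(d+6)}$.

Grid search followed by descent is due to Vavasis [10], and random sampling before discrete local search is due to Aldous [15]. Cost differences are expressed through gradients along segments in, for example, [16]. The validation of several SGD runs follows [2], [17]. The new steps are the shared multiscale estimates and the listing of a basin between two descents.

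## IV. Hidden Valleys Limit the Attainable Exponent

The following bounds cover every randomized algorithm in which each agent makes one query per round with a fresh sample. The algorithm may observe $F_i$ as well as $\nabla F_i$, and communication may be unlimited. Put
$$\iota_d=(7/8)^{\lfloor d/33\rfloor}.$$

**Theorem 3.** *There are absolute constants $d_0,C_0$ with the following property. Let $d\ge d_0$, let $L_f,\sigma,\Delta,R>0$, and define*
$$\alpha_0=\frac1{2(1-\iota_d)},\qquad\alpha_1=\frac1{1-\iota_d}\Big(\frac12+\frac1{d+2}\Big),\qquad\alpha_2=\frac12+\frac2d+\frac{C_0}{d^{3/2}}.$$
*For each $j\in\{0,1,2\}$, all sufficiently large $nT$ and every algorithm, some problem in $\mathcal P_j$ has*
$$e_T\ge c\,(nT)^{-\alpha_j}.$$
*Here $c>0$ and the threshold on $nT$ depend only on $d,L_f,\sigma,\Delta,R$.*

*Proof.* See Appendix E. ∎

**Remark 4.** The case $j=0$ shows that, for large $d$, neither (5) nor (6) can hold uniformly in $R$. The hard instances have identical local costs. We do not claim optimality for small $d$.

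**Remark 5.** Hidden descending paths appear in [10], [11], [18], and revealing information only on rare samples is the idea of [7]. Our instance nests hidden paths at several scales and reveals each scale with its own probability. The curve that folds it into a bounded set is modeled on Nesterov's Chebyshev–Rosenbrock function [19].

## V. Conclusion

For a fixed model dimension, the rate $1/\sqrt{nT}$ can be improved under the compressors of [1]. The improvement is polynomial whenever the minimum is attained. The optimal gain in the exponent is asymptotic to $1/d$ for a bounded minimizer and to $2/d$ for a bounded sublevel set. Closing the remaining gaps in the exponents and shortening the transient phase are left open.

## Appendix A: Supporting Lemmas

In Appendices A–D, $N$ is sufficiently large. The condition on $T$ gives $K\ge2\lambda^2$ and $K\ge N/(36nB)$. The constants in this appendix do not depend on $d$ or $R$.

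**Lemma 1.** *Conditionally on the past, a call at $x$ returns $\mathsf G(x)=\nabla f(x)+w+u$, where*
$$\mathbb Ew=0,\qquad\mathbb E\|w\|^2\le\frac{\sigma^2}{nB},\qquad\|u\|_{L^2}\le N^{-4}(1+\|x\|).$$
*The copy $x_i$ of each agent satisfies $\|x_i-x\|_{L^2}\le N^{-4}(1+\|x\|)$.*

*Proof.* Let $\theta=N^{-6}$. By (1) and Assumption 4,
$$\mathbb E\|v-\hat v_{l+1}\|^2\le(1-\varphi)\mathbb E\|v-\hat v_l\|^2+\mu^2\sigma_{\mathcal C}.$$
Hence $\|v-\hat v_\ell\|_{L^2}\le\theta(\|v\|_{L^2}+\sqrt{\sigma_{\mathcal C}})$. After at most $n$ hops,
$$\|x_i-x\|_{L^2}\le((1+\theta)^n-1)(\|x\|+\sqrt{\sigma_{\mathcal C}})\le Cn\theta(1+\|x\|).$$

Let $g_i$ be the average computed by agent $i$. Then $\Gamma=\max_i\|g_i\|_{L^2}\le C(1+\|x\|)$. Let $E_i$ be the error of its upward transmission, with $E_i=0$ at the root, and let $E=\sum_i\|E_i\|_{L^2}$. Every transmitted sum has $L^2$ norm at most $n\Gamma+E$. Therefore $E\le n\theta(n\Gamma+E+\sqrt{\sigma_{\mathcal C}})$, which gives $E/n\le Cn\theta(1+\|x\|)$.

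Now take
$$w=\frac1n\sum_i(g_i-\nabla f_i(x_i)),\qquad u=\frac1n\sum_i\big(\nabla f_i(x_i)-\nabla f_i(x)+E_i\big).$$
The claims follow from Assumptions 1 and 2 and from $Cn\theta\le N^{-4}$. ∎

**Lemma 2.** *If an estimate has $L^2$ error at most $\varsigma$, its robust version has error at most $6\varsigma$ with probability at least $1-N^{-6}$.*

*Proof.* The repetitions are independent given the past. Each has error above $2\varsigma$ with probability at most $1/4$. By Hoeffding's inequality, more than half have error at most $2\varsigma$, except with probability $e^{-6\lambda}$. In that case the selected ball has radius at most $4\varsigma$ and contains one of these accurate results. ∎

**Lemma 3.** *Let $\|z\|\le N^{1/4}$, $1\le K'\le K$, $0<\gamma\le1$ and $\delta=f(z)-f^*$. The output $y'$ of $\mathrm{SGD}(z,K',\gamma)$ satisfies $\|y'\|_{L^2}\le N^2$ and*
$$\mathbb E\|\nabla f(y')\|^2\le C\Big(\frac{\delta/\gamma+\gamma}{\sqrt{nBK'}}+\frac\delta{K'}+\frac1{N^4}\Big).$$

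*Proof.* Smoothness, Lemma 1, Young's inequality and $L_f\eta\le1/4$ give
$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\frac\eta2\mathbb E\|\nabla f(x_k)\|^2+\frac{2L_f\eta^2\sigma^2}{nB}+2\eta\,\mathbb E\|u_k\|^2. \tag{7}$$
Suppose that $\|x_l\|_{L^2}\le N^2$ for $l\le k$. Then $\|u_l\|_{L^2}\le2N^{-2}$. Since $\delta\le C\sqrt N$, summing (7) gives $\eta\sum_{l\le k}\mathbb E\|\nabla f(x_l)\|^2\le C\sqrt N$. Thus
$$\|x_{k+1}\|_{L^2}\le\|z\|+(C\eta K\sqrt N)^{1/2}+\eta K(\sigma+1)\le N^2.$$
By induction this holds for all iterates. Summing (7) and dividing by $\eta K'/2$ proves the claim. ∎

## Appendix B: Auxiliary Results

Subtract a constant so that $f(0)=0$. A search that is not skipped has $N^\beta\ge\lambda^5$, and hence $d\le\lambda$. Consequently $\|z^\circ\|\le N^{1/4}$, and every point queried by a search has norm at most $N$.

Write $\underline f(Z)=\min_Zf$, and order the cells by $\underline f$, breaking ties in a fixed way. Let $\mathcal E$ be the event that

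- every robust estimate satisfies the error bound of Lemma 2, and
- Search 2, if it is run, draws one of the first $M$ cells.

There are at most $N$ robust estimates. The second condition fails with probability at most $\exp(-M^2(h/2\rho)^d)\le e^{-\lambda^2}$. Thus $\mathbb P(\mathcal E^c)\le2N^{-5}$.

When $N\ge(nD/\varphi)^{d+2}$, we have $nB\le13\lambda N^{1/(d+2)}$. Since $\frac1{d+2}\le\beta\le\frac14$, for large $N$ neither search is skipped, and both satisfy
$$nB\le h^{-2}\le\varepsilon^{-2}. \tag{8}$$

**Lemma 4.** *Under (8), evaluating any $P$ cells, even adaptively, takes at most $C\lambda^4P^{1-2/d}/(h^4nB)$ calls. On $\mathcal E$, each evaluated cell satisfies*
$$|\hat f(Z)-\underline f(Z)|\le\tau,\qquad f(z(Z))\le\hat f(Z)+\tau. \tag{9}$$

*Proof.* By (8), the number $b$ in (3) lies between $a^2/h^2$ and $2a^2/(h^4nB)$. An increment of scale $a$ is determined by $p_a$. The number needed at this scale is therefore at most
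$$\min\{2^dP,(3\rho/a)^d\}\le(2^dP)^{1-2/d}(3\rho/a)^2.$$
Multiplying by $48\lambda b$ and summing over $\mathcal O(\lambda)$ scales gives the call bound.

The segment in (3) has length at most $\sqrt d\,a$. By Lemma 1 and the error bound for Riemann sums, the $L^2$ error of (3) is at most
$$\sqrt d\,a\Big(\frac\sigma{\sqrt{nBb}}+2N^{-3}\Big)+\frac{L_fda^2}b\le Ch^2.$$
On $\mathcal E$, every evaluated vertex thus has $|\hat f(p)-f(p)|\le C\lambda h^2\le\tau/2$.

Finally, each $x\in Z$ is the mean of a random vertex $V$ of $Z$ with $\mathbb E\|V-x\|^2\le dh^2/4$. Smoothness gives $\mathbb Ef(V)\le f(x)+L_fdh^2/8$. So the least vertex value is within $\tau/2$ of $\underline f(Z)$, and (9) follows. ∎

**Lemma 5.** *On $\mathcal E$, a certified point has gradient norm at most $3\varepsilon$. Along the polygonal path of $\mathrm{Descend}(z)$, the cost never exceeds $f(z)$. If the routine finishes without certifying, its endpoint has cost at most $f(z)-7\tau$. Under (8), the routine takes $o(K)$ calls.*

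*Proof.* Each average has $L^2$ error at most $\sigma\varepsilon/\sqrt\lambda+2N^{-3}\le\varepsilon/6$. Hence $\|g-\nabla f(z)\|\le\varepsilon$ on $\mathcal E$, which proves the first claim.

If $\|g\|>2\varepsilon$ and $0\le t\le\varepsilon/L_f$, then
$$f(z-tg/\|g\|)\le f(z)-t\varepsilon+L_ft^2/2\le f(z)-t\varepsilon/2.$$
A full step therefore gains at least $\varepsilon^2/(2L_f)$. This proves the next two claims.

By (2) and (8), the number of calls is at most $C\lambda^2\tau/(\varepsilon^4nB)=CN/(\lambda^2nB)=o(K)$. ∎

## Appendix C: The Proof of Theorem 1

**(i)** By Lemma 3, $\|x_{\rm out}\|_{L^2}\le N+\sqrt{\lambda+1}\,N^2$. Lemma 1 then gives $\|x_{i,T}-x_{\rm out}\|_{L^2}\le1/N$. This proves the consensus bound, and also
$$e_T\le2\,\mathbb E\|\nabla f(x_{\rm out})\|^2+2L_f^2/N^2. \tag{10}$$

Condition on both searches. Let $\zeta_j$ be the error of the average at $y_j$. Then $\mathbb E\|\zeta_j\|^2\le C\lambda/N$, and $\|\nabla f(y)\|\le\|\nabla f(y_j)\|+2\max_l\|\zeta_l\|$ for every $j$. Hence
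$$\mathbb E\|\nabla f(y)\|^2\le2\,\mathbb E\|\nabla f(y_j)\|^2+C\lambda^2/N. \tag{11}$$
For $j=0$, Lemma 3 bounds the right side by $C(N^{-1/2}+B/T)$.

On $\mathcal E$, a certified point has squared gradient norm at most $9\varepsilon^2\le9N^{-1/2}$. On $\mathcal E^c$ the squared norm is at most $CN^2$, which contributes $\mathcal O(N^{-3})$ in expectation. Together with (10), this proves (4). None of these estimates depends on $d$ or $R$.

Now fix the problem, graph and compressor, and let $T\to\infty$. Then (8) eventually holds. Search 1 has $P\le C(\lambda/h)^d$ cells. By Lemma 4, their evaluation takes at most
$$C(\lambda/h)^{d+2}/(nB)\le C\lambda^{-d-2}N/(nB)=o(K)$$
calls. So Search 1 is not abandoned, and on $\mathcal E$, (9) gives
$$f(z^\circ)\le\min_{\mathcal Q}f+2\tau. \tag{12}$$
Here $\rho\to\infty$ and $\tau\to0$. Also $f(z^\circ)\le C\sqrt N$ always. It follows that $\mathbb Ef(z^\circ)\to f^*$.

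For every fixed $j\ge1$, Lemma 3 and (11) now give
$$\limsup_{T\to\infty}\sqrt N\,\mathbb E\|\nabla f(y)\|^2\le Cj2^{-j}.$$
The limit is therefore zero. Both searches also have $\varepsilon^2=o(N^{-1/2})$. Hence $e_T=o(N^{-1/2})$.

**(ii)** Again (8) holds, and so does (12) on $\mathcal E$. For large $N$ we have $\rho\ge R$, so $f(z^\circ)\le f^*+2\tau$. A decrease of $7\tau$ is impossible, and by Lemma 5, Search 1 certifies a point.

The parameter $\varepsilon$ of Search 2 is no larger than that of Search 1. Thus on $\mathcal E$,
$$\|\nabla f(x_{\rm out})\|^2\le18\lambda^5N^{-\frac12-\frac1{d+2}}.$$
The event $\mathcal E^c$ contributes $\mathcal O(N^{-3})$, because (11) holds conditionally on the searches. Now (5) follows from (10). ∎

## Appendix D: The Proof of Theorem 2

Work on $\mathcal E$, with the parameters of Search 2 and with $\rho\ge R$. We show that this search certifies a point.

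**(i) The search stays within its budget.** Let $v$ be the least value of $\underline f$ among the cells of step (a). By the definition of $\mathcal E$, fewer than $M$ cells have $\underline f<v$. By (9), $\hat f(Z_0)\le v+\tau$. Every low cell therefore satisfies
$$\underline f(Z)\le\hat f(Z_0)-2\tau<v.$$
So $|\mathcal S|<M$. A cell touches at most $3^d$ cells, and hence the search evaluates $P\le CM$ cells. By Lemma 4, this takes at most
$$C\lambda^{d/2+4}h^{-d/2-3}/(nB)\le C\lambda^{-d/2-2}N/(nB)=o(K)$$
calls. The descents take $o(K)$ calls by Lemma 5.

**(ii) The first descent enters a low cell.** Suppose that step (b) does not certify. By Lemma 5 and (9),
$$f(z_1)\le\hat f(Z_0)-6\tau.$$
Step (a) includes a cell containing the origin, so $\hat f(Z_0)\le\tau$. Thus $f(z_1)<0=f(0)$, and $z_1\in\mathcal Q$.

The starting cell of step (c) has $\hat f\le f(z_1)+\tau$, so it is low. Hence $Z_1$ is defined, and $z_2=z(Z_1)$ satisfies
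$$f(z_2)\le\hat f(Z_1)+\tau\le f(z_1)+2\tau\le\hat f(Z_0)-4\tau<0. \tag{13}$$

**(iii) The second descent is trapped.** Its path lies in $\{f\le f(z_2)\}\subseteq\mathcal Q$. Consider a cell that meets the path and touches a cell of $\mathcal S$. It was evaluated in step (c). By (9) and (13) it is low, so it belongs to $\mathcal S$.

The path is connected and starts in $Z_1$. It follows that every cell meeting the path belongs to $\mathcal S$. Along the path we therefore have
$$f\ge\hat f(Z_1)-\tau\ge f(z_2)-2\tau.$$
A decrease of $7\tau$ is impossible, so step (d) certifies a point.

Thus $\|\nabla f(x_{\rm out})\|^2\le18\lambda^5N^{-\frac12-\frac2{d+6}}$ on $\mathcal E$. The event $\mathcal E^c$ and the final transmission are handled as in Appendix C. ∎

## Appendix E: The Proof of Theorem 3

Auxiliary symbols are redefined in this appendix. Constants depend only on $d$, and a parameter $s$ tends to infinity. We use scales $1\le s_0<\dots<s_J=s\le S$ and positive integers $M_j,K_j,k_j$ such that
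$$s_j^2=M_js_{j-1}^2,\qquad M_j\to\infty,\qquad M_jK_j^2=o(s_j),\qquad K_j^{k_j}\ge s_j^4\qquad(1\le j\le J). \tag{14}$$
The numbers $J$ and $k_j$ depend only on $d$. The parameters are chosen in parts (iv) and (v).

### (i) Nested locks

Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. Put
$$A(u)=\psi(2-\|u\|),\qquad B(u)=\psi(3-\|u\|),\qquad\chi(v)=\psi(-1-v).$$
Let $\varpi(v)=v^2$ for $0\le v\le2$ and $\varpi(v)=4v-4$ for $v\ge2$. A *wall* for a box $X$ is either $\varpi(\operatorname{dist}(\cdot,X))$, called *soft*, or $\operatorname{dist}(\cdot,X)^2$, called *quadratic*. Both are convex and have $2$-Lipschitz gradients.

We define random functions called *locks*. A lock of level $0$ is the constant $-2s_0^2$. It has no variables, and $\Pi_0=0$.

For $j\ge1$, write $M,K,k$ for $M_j,K_j,k_j$. A lock of level $j$ has variables $(s_jt,s_ja^0,s_ja^1,y)$. Here $t\in\mathbb R$ is its *clock*, $a^0,a^1\in\mathbb R^k$, and $y$ collects the variables of level $j-1$. Draw independently

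- *children* $g_1,\dots,g_M$, which are locks of level $j-1$, and
- *centers* $z_0,\dots,z_M$, uniform on $\{7,14,\dots,7K\}^k$.

Put $u_m=a^{m\bmod2}-z_m$, $G_m=g_m(y)/s_{j-1}^2$ and $P(u)=e^{-\|u\|^2/K^2}$. Define
$$\begin{aligned}
W&=A(u_0)+\sum_{m=1}^M\psi(t-3m+2)\big(A(u_m)-A(u_{m-1})\big),\\
\Gamma_m&=B(u_{m-1})P(u_m)+B(u_m)P(u_{m-1}),\\
\omega_m(t)&=\psi(t-3m+3)\,\psi(3m-t).
\end{aligned}$$
Let $D(0)=4$ and $D'(t)=\psi(t+3)\psi(3M+2-t)$. Then $1\le D\le3M+6$, and $D'=1$ on $[-2,3M+1]$. The lock is $g=s_{j-1}^2H$, where
$$H=\Lambda D(t)(1-2W)-\psi(-t)P(u_0)+\sum_{m=1}^M\omega_m(t)\big(G_m-\chi(G_m)\Gamma_m\big). \tag{15}$$
The constant $\Lambda\ge2$ depends on the level and is fixed below. The function $\Pi_j$ is $\Pi_{j-1}(y)$ plus walls confining $s_jt$ to $s_j[-1,3M]$ and each of $s_ja^0,s_ja^1$ to $s_j[0,7K]^k$.

The set where $W=1$ is a valley that deepens with $t$. On $[3m-2,3m-1]$ it passes from the center $z_{m-1}$ to $z_m$. The term $\Gamma_m$ points from either center to the other, but only where the $m$-th child has a low value.

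Let $m(t)$ be $\lceil t/3\rceil$ clipped to $\{1,\dots,M\}$. We call the child $g_{m(t)}$ and the centers $z_{m(t)-1},z_{m(t)}$ *active*. The value and gradient of (15) involve only the active child and centers. Moreover, $W$ is a convex combination of $A(u_{m(t)-1})$ and $A(u_{m(t)})$.

The chain rule and $s_{j-1}^2D\le Cs_j^2$ give, by induction,
$$|g|\le Cs_j^2,\qquad\|\nabla g\|\le Cs_j,\qquad\|\nabla^2g\|\le C. \tag{16}$$
These bounds also hold for *truncations*, in which all locks of some lower level are replaced by $0$.

**Lemma 6.** *Let $g$ be a lock of level $j$.*

*(a) If $\theta\ge1$ and $\|\theta\nabla g+\nabla\Pi_j\|\le1$ at a point, then $g\le-2s_j^2$ there.*

*(b) If $j\ge1$ and $g$, or a truncation of it, is at most $-s_j^2$ at a point, then $\|u_l\|<2$ for an active center $z_l$ with $l\ge M/(7\Lambda)$.*

*Proof.* (b) All terms of (15) except the first are bounded by a constant. So $H\le-M$ forces $W>1/2$ and $D(t)\ge M/(2\Lambda)$. The first inequality gives an active center with $\|u_l\|<2$. The second gives $m(t)-1\ge M/(7\Lambda)$ for large $M$.

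(a) The case $j=0$ is trivial, so we argue by induction. Derivatives of $g$ in its own variables are those of $H$ in $(t,a^0,a^1)$ multiplied by $s_j/M$, and $s_j/M\to\infty$.

Let $z_l$ be active. At fixed $t$, its block enters $H$ only through $\|u_l\|$. Every term is nondecreasing in $\|u_l\|$. The wall is also nondecreasing along rays from $z_l$. Hence each term contributes at most $1$ to the radial derivative of $\theta g+\Pi_j$.

If $\|u_l\|\ge14\sqrt kK$, the distance to the box is at least $s_j\|u_l\|/2$. By convexity, the wall then contributes at least $2-4/(s_j\|u_l\|)>1$. So $\|u_l\|\le CK$, and we obtain two facts.

- **(F1)** If $-P(u_l)$ occurs in $H$ with coefficient $1$, then $\|u_l\|\le CMK^2/s_j<1$.
- **(F2)** If $W$ equals $A(u_l)$ identically at this $t$, then $W\notin[\frac14,\frac34]$. Indeed, $\psi'$ is bounded below where $\psi\in[\frac14,\frac34]$.

Suppose that $t\in[3m-2,3m-1]$ for some $1\le m\le M$. Then $\omega_m=1$, and the gradient in $y$ is
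$$\theta\big(1-\chi'(G_m)\Gamma_m\big)\nabla g_m+\nabla\Pi_{j-1}.$$
Since $\chi'\le0$, the multiplier is at least $1$. By induction $G_m\le-2$, so $\chi(G_m)=1$. By (F1), if one of $\|u_{m-1}\|,\|u_m\|$ is at most $2$, then both are less than $1$. Thus $A(u_{m-1})=A(u_m)\in\{0,1\}$.

For all other $t$, (F2) applies. In every case, $\partial_tW=0$ and $W\notin[\frac14,\frac34]$. Therefore
$$\partial_tH=\Lambda D'(t)(1-2W)+E,$$
where $E=0$ outside $[-1,3M]$, and $|E|\le C'$ with $C'$ independent of this level's $\Lambda$. Fix $\Lambda=2C'+2$. Three cases are now impossible.

- If $-1\le t\le3M$, the clock wall has zero derivative, while $|\partial_tH|\ge1$.
- If $t<-1$, then $W=1$ by (F1). The clock derivatives of $\theta g$ and of the wall are both nonpositive. The first is below $-1$ for $t\ge-2$, and the second is below $-1$ for $t\le-2$.
- If $t>3M$ and $W<\frac14$, both derivatives are nonnegative, and in the same way one exceeds $1$.

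Hence $t>3M$ and $W>\frac34$. This gives $H\le-3\Lambda M/2\le-2M$. ∎

### (ii) The stochastic oracle

Let $g$ be a lock of level $J$. Let $\Pi$ be $\Pi_J$ plus a wall confining any unused coordinates of $\mathbb R^d$ to $0$, and put $\Phi=g+\Pi$.

Set $g^{[0]}=g$. For $i\ge1$, let $g^{[i]}$ be obtained by replacing every lock of level $i-1$ by $0$. In particular, $g^{[J+1]}=0$. We claim that
$$|g^{[i]}-g^{[i+1]}|\le Cs_i^2,\qquad\|\nabla(g^{[i]}-g^{[i+1]})\|\le Cs_i. \tag{17}$$
At level $i$ this is (16). At a level $j>i$, let $\delta'$ be the difference for the active child and $\delta$ the resulting difference for the lock. By (15) and (16),
$$|\delta|\le C|\delta'|,\qquad\|\nabla\delta\|\le C\big(\|\nabla\delta'\|+|\delta'|/s_{j-1}\big).$$
Since $s_{j-1}\ge s_i$, induction proves (17).

Let $\xi$ be uniform on $[0,1]$, let $p_i=s_i^2/S^2$, and define
$$F(x,\xi)=\Pi(x)+\sum_{i=0}^J\frac{\mathbf 1\{\xi\le p_i\}}{p_i}\big(g^{[i]}(x)-g^{[i+1]}(x)\big). \tag{18}$$
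Then $\mathbb EF=\Phi$. By (17), $\nabla F$ is unbiased and has variance at most $CS^2$.

Give every agent the cost $S^{-2}F(Sx,\xi)$. Its smoothness constant, variance, initial gap and initial gradient are bounded by constants. A further constant rescaling of the argument and the value meets any prescribed $L_f,\sigma,\Delta$. The same rescaling turns a radius $CS$ for $\Phi$ into the prescribed $R$.

If the output satisfies $\|\nabla\Phi\|\ge c$ with probability at least $1/2$, then averaging over the centers gives a fixed instance with
$$e_T\ge cS^{-2}. \tag{19}$$

### (iii) Counting queries

**Lemma 7.** *If $N\le cS^2s^2/s_0^4$ for a sufficiently small $c$, then the output of any algorithm with $N$ queries to (18) satisfies $\|\nabla\Phi\|>1$ with probability at least $3/4$.*

*Proof.* Treat the output as one more query, with $\xi=0$. The clocks of a query determine one active lock at each level. The query *sees* level $j$ if $\xi\le p_j$.

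Initially, only the center $z_0$ of each lock is known. A lock of positive level is declared *opened* as soon as one of its centers with index at least $M/(7\Lambda)$ is known. For each query, process the active locks at the levels it sees, from the bottom up.

- At level $0$, declare the active lock opened.
- At a higher level, *test* for each unknown active center whether $\|u_l\|\le3$. At most one grid point can pass this test. A positive test is called *lucky*, and the center becomes known. Then, if one active center is known and the active child is opened, reveal the other active center.

This information determines the value and gradient of (18). To see this, consider an active center that remains unknown. Its functions $A$ and $B$ vanish near the query. It can therefore enter only through a term $\chi(G_m)B(u_{l'})P(u_l)$, where $z_{l'}$ is the other active center. If $z_{l'}$ is unknown, then $B(u_{l'})$ vanishes near the query. Otherwise the child is unopened. In each version $g^{[i]}$ that the query uses, the child is then either replaced by $0$ or has $G_m>-1$ by Lemma 6(b). So $\chi(G_m)$ vanishes near the query.

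Consequently, given all previous tests and revelations, an unknown center is uniform on the grid points not yet excluded for it. Each of its first $K^k/2$ tests is lucky with probability at most $2K^{-k}$. The number of centers tested more often is at most $2K^{-k}$ times the total number of tests at that level. The expected number of tests at level $j$ is at most $2(Np_j+1)$. Thus the number $X_j$ of lucky tests satisfies
$$\mathbb EX_j\le8(Np_j+1)K_j^{-k_j}\le8(Np_j+1)s_j^{-4}.$$

In a lock with no lucky test, the known centers form an initial segment $z_0,\dots,z_m$, and its first $m$ children are opened. The number $O_j$ of opened locks at level $j$ therefore satisfies
$$O_j\le X_j+CO_{j-1}/M_j,\qquad\mathbb EO_0\le Np_0+1.$$
Since $\prod_{i>j}M_i=s^2/s_j^2$, we obtain
$$\mathbb EO_J\le C\,\frac{Ns_0^4/S^2+s_0^2}{s^2}\le\frac14.$$
If the top lock is unopened, Lemma 6(b) gives $g>-s^2$ at the output. Lemma 6(a) then gives $\|\nabla\Phi\|>1$. ∎

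### (iv) The classes $\mathcal P_0$ and $\mathcal P_1$

Use soft walls and $J=\lfloor d/33\rfloor$. Starting from $s_J=s$, put
$$M_j=K_j=\lceil s_j^{1/4}\rceil,\qquad k_j=16,\qquad s_{j-1}=s_j/\sqrt{M_j}.$$
Then (14) holds, each level uses $33$ coordinates, and $s_0\asymp s^{\iota_d}$.

For $\mathcal P_0$, take $S=s$. Lemma 7 applies when $N\le cs^{4-4\iota_d}$. Choosing $s$ as a suitable constant multiple of $N^{1/(4-4\iota_d)}$ in (19) gives the exponent $\alpha_0$.

For $\mathcal P_1$, take $S=s^{1+4/d}$. Draw $z$ uniformly from $\{7,14,\dots,7\lceil S/s\rceil\}^d$. Add the well $-C_1s^2A(x/s-z)$ to $\Phi$, and add it to $F$ with the factor $\mathbf 1\{\xi\le p_J\}/p_J$. The bounds of part (ii) still hold.

Since the walls are soft, $\Pi(sz)\le CS\le Cs^2$. For a large constant $C_1$, the value at $sz$ is thus below every value outside the well. Hence a global minimizer lies in the well and has norm at most $CS$.

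Test $z$ in the same way as the other centers whenever a query sees level $J$. Under the condition of Lemma 7, a lucky test of $z$ has probability at most
$$4(Np_J+1)(s/S)^d\le C(s_0^{-4}+s^{-4})=o(1).$$
If none occurs, the algorithm behaves as it would without the well, and its output is outside the well. So (19) holds whenever $N\le cs^{4+8/d-4\iota_d}$. The resulting exponent is
$$\frac{2+8/d}{4+8/d-4\iota_d}\le\frac1{1-\iota_d}\cdot\frac{d+4}{2d+4}=\alpha_1.$$

### (v) The class $\mathcal P_2$

*Parameters.* In this paragraph, the $\mathcal O$-constants in dimension counts are absolute. Let $\nu=\lceil\sqrt d\,\rceil$, and let $k\in[d/4,d/2]$ be an integer. At the top level, take
$$k_J=k,\qquad K_J=K=\lceil s^{4/k}\rceil,\qquad M_J=M=K^\nu,\qquad S=Ks.$$
At lower levels, take $M_j=K_j=\lceil\min\{s/s_j,s_j^{1/4}\}\rceil$. At every level, $s_{j-1}=s_j/\sqrt{M_j}$.

Write $s_j\asymp s^{1-\gamma_j}$. Then $\gamma_{J-1}=2\nu/k\ge4/\sqrt d$. There are two phases as the level decreases.

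- While $\gamma_j\le1/5$, we have $\gamma_{j-1}=3\gamma_j/2$, and $k_j=\lceil4/\gamma_j\rceil$ suffices. These levels use $\mathcal O(\sqrt d)$ coordinates in total.
- Afterwards, $1-\gamma_{j-1}=\frac78(1-\gamma_j)$, and $k_j=16$ suffices.

After $J=\mathcal O(\log d)$ levels, $s_0\le Cs^{1/d^2}$. For large $d$, (14) holds at every level.

All boxes now lie within distance $CS$ of the origin, except that of the top clock. We will replace this clock by $2\nu+1$ coordinates. The total dimension is then $2k+\mathcal O(\sqrt d)$, so we may choose $k=d/2-\mathcal O(\sqrt d)$. Use a soft wall $\Pi_{\rm cl}$ for the top clock, and quadratic walls, with sum $\Pi_{\rm rest}$, everywhere else.

*Folding the clock.* The new variables are $s(\vartheta,Kw_1,\dots,Kw_\nu)\in\mathbb R\times\mathbb C^\nu$. Put $I=[-1,4]$, $b_0=e^{\mathrm i\vartheta}$ and $b_l=\psi(4|w_l|-1)(w_l/|w_l|)^K$, with $b_l=0$ at $w_l=0$. Define
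$$V=\varpi(\operatorname{dist}(\vartheta,I))+\sum_{l=1}^\nu\varpi(|w_l-b_{l-1}|).$$
As a function of $(\vartheta,Kw)$, $V$ has a gradient that is bounded and Lipschitz, uniformly in $K$.

On $\{V<1/4\}$, induction on $l$ shows that $|b_l|=1$ and $w_l=b_{l-1}(1+v_l)$ with $|v_l|<1/2$. Thus $(\vartheta,v)$ are coordinates there, and $V=\operatorname{dist}(\vartheta,I)^2+\sum_l|v_l|^2$. Define the clock by
$$t=K^\nu\vartheta+\sum_{l=1}^\nu K^{\nu-l+1}\arg(1+v_l). \tag{20}$$
Locally, $t=K\arg w_\nu+\text{const}$. So its first two derivatives in $(\vartheta,Kw)$ are bounded.

Also $|t-M\vartheta|\le0.8M$, and hence $|t|\le6M$. If $\vartheta<-1$, then $t<-3$. If $\vartheta>4$, then $t>3M+2$. In these two regions, $g$ does not depend on $t$, and $\Pi_{\rm cl}$ increases outward.

Choose $C_2$ so that $g+\Pi_{\rm cl}\le C_2s^2$ for $|t|\le6M$. Put $\kappa(V)=\psi(2-16V)$ and
$$\tilde\Phi=s^2V+\kappa(V)\big(g+\Pi_{\rm cl}-C_2s^2\big)+\Pi_{\rm rest},$$
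where the middle term is zero for $V\ge1/8$. By (16), $\nabla\tilde\Phi$ is $C$-Lipschitz.

Define its oracle by replacing $g$ with the sum in (18). By (17), the variance is still at most $CS^2$. Each query can be answered with one query to (18).

We have $\tilde\Phi(0)=s^2$ and $\tilde\Phi\ge s^2V-Cs^2+\Pi_{\rm rest}$. Hence the initial gap is at most $Cs^2$, and the initial sublevel set lies in a ball of radius $CS$.

*Folding creates no new approximate stationary points.* Suppose that $\|\nabla\tilde\Phi\|\le c$, where $c\le1$ is small. There are three cases.

1. Let $V\ge1/8$. Then $\kappa=\kappa'=0$, so $\|\nabla_{w_l}V\|\le K/s$ and $|\partial_\vartheta V|\le1/s$. The term with index $l+1$ contributes at most $CK|w_{l+1}-b_l|$ to $\nabla_{w_l}V$. Backward induction gives $|w_l-b_{l-1}|\le CK^{\nu-l+1}/s$, and then $\operatorname{dist}(\vartheta,I)\le CM/s$. So $V=o(1)$, a contradiction.

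2. Let $1/16<V<1/8$. Move with velocity $\dot v=-v$. The sum in (20) then changes at rate at most $1.5M$. If $\vartheta\in I$, choose $\dot\vartheta$ so that $\dot t=0$. Otherwise move $\vartheta$ toward $I$ at speed $2$, which also moves $t$ inward. In both cases, $\dot V\le-2V$ and $g+\Pi_{\rm cl}$ does not increase. Since $\kappa'\le0$, the function $\tilde\Phi$ decreases at rate at least $s^2/8$. The point moves at speed at most $CMs$. Hence $\|\nabla\tilde\Phi\|\ge s/(CM)\to\infty$, a contradiction.

3. Let $V\le1/16$. Then $\kappa=1$ and $\kappa'=0$. Increase $t$ at unit speed with $v$ fixed, so that the point moves at speed at most $Cs$. The derivative of $\tilde\Phi$ is $s^2\partial_tV+\partial_t(g+\Pi_{\rm cl})$. The first term is zero or has the sign of the second. Hence $|\partial_t(g+\Pi_{\rm cl})|/s\le Cc$. The derivatives in the remaining variables of $\Phi$ are unchanged. For small $c$, the corresponding unfolded point thus has $\|\nabla\Phi\|\le1$.

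An algorithm for $\tilde\Phi$ therefore yields one for $\Phi$ with no more queries. By Lemma 7, (19) holds whenever $N\le cs^{4+8/k-4/d^2}$. Since $S^2\asymp s^{2+8/k}$, the resulting exponent is
$$\frac{2+8/k}{4+8/k-4/d^2}=\frac12+\frac1{k+2}+\mathcal O(d^{-2})=\frac12+\frac2d+\mathcal O(d^{-3/2}),$$
with absolute constants. This is at most $\alpha_2$ for a suitable $C_0$. ∎
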